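# A Short Proof of the Forward KL Decomposition for Brownian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting the driving noise of a simulator is an inexpensive way to approximate a smoothing posterior. The main theorem on Brownian Smoothing (Anonymous, 2026) splits the forward KL error of this approximation into an initial error, a control error, and a residual. Its proof combines a conditional independence lemma for the whole past and future, the general chain rule for relative entropy, and a case analysis for Gaussian projections. In this paper, we prove the theorem by absorbing the last simulator step into the observation model. Induction leaves a single step, which we settle by integrating one log-likelihood ratio. The proof assumes no observation densities and needs no separate treatment of singular laws or infinite terms. We also prove the accompanying bound on the residual, in a stronger form, without the logarithmic Sobolev inequality.

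## 1 Introduction

Smoothing infers the history of a dynamical system from a complete record of noisy measurements (Särkkä, 2013). Linear Gaussian models admit an exact recursion (Rauch et al., 1965). For general hidden Markov models, the posterior is still a Markov chain, but its transitions depend on a future likelihood that can rarely be computed (Cappé et al., 2005).

Brownian Smoothing approximates these transitions by shifting the mean of each Gaussian input to an Euler simulator (Anonymous, 2026). Theorem 1 of that paper gives an exact formula for the resulting error. The formula holds in $[0,\infty]$ and allows singular posterior transitions and arbitrary measurable controls.

The original proof has three stages. It first separates the entire past from the entire future at every time, and converts this conditional independence into a statement about kernels through monotone-class and determining-class arguments. It then invokes the chain rule for relative entropy. Finally, it proves a Gaussian projection identity, treating singular and absolutely continuous laws separately.

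We use the fact that one simulator step followed by a measurement is itself a measurement of the previous state. Deleting the last step therefore gives a shorter smoothing problem with the same record. Only the last input ever has to be examined, and its posterior law comes from exchanging the order of two draws. A single calculation with densities then replaces the other two stages. We use no lemma of the original paper and cite no entropy identity. Appendix A credits the classical ideas involved, and Appendix B contains the complete proofs.

## 2 Problem Statement

Fix a grid $0=t_0<\dots<t_K=T$, with $\Delta_k=t_{k+1}-t_k$ and $|\Delta|=\max_k\Delta_k$. Write $\gamma_a=\mathcal N(a,I_r)$ and $\gamma=\gamma_0$. Independent inputs $X_0\sim p_0$ in $\mathbb R^d$ and $\varepsilon_0,\dots,\varepsilon_{K-1}\sim\gamma$ generate

$$X_{k+1}=F_k(X_k,\varepsilon_k),\qquad F_k(x,e)=x+b(t_k,x)\Delta_k+\sigma(t_k,x)\sqrt{\Delta_k}\,e. \tag{1}$$

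The coefficients are Borel, and $\sigma\in\mathbb R^{d\times r}$ may have any rank.

Given the inputs, observations $Y_k\sim g_k(\cdot\mid X_k)$ are drawn independently for $0\le k\le K$. Each $g_k$ is an arbitrary probability kernel into a standard Borel space. A time without a measurement has constant $Y_k$, as time zero does in Anonymous (2026). The record is $Y=(Y_0,\dots,Y_K)$, and $Y_{\le k}$ and $Y_{>k}$ denote its two parts at step $k$.

For a record $y$, let $p$ be the conditional law of $(X_0,\varepsilon_{0:K-1})$ given $Y=y$. Let $\pi_k(\cdot\mid x,y_{>k})$ be the conditional law of $\varepsilon_k$ given $(X_k,Y_{>k})=(x,y_{>k})$. Since $\mathbb E\|\varepsilon_k\|^2=r$, this law has a finite second moment outside a null set, on which we replace it by $\gamma$. Suppressing $y_{>k}$, denote its mean by $m_k(x)$. The optimal control and the residual are

$$u_k(x)=\frac{m_k(x)}{\sqrt{\Delta_k}},\qquad R(y)=\sum_{k=0}^{K-1}\mathbb E_p\,D_{\mathrm{KL}}\big(\pi_k(\cdot\mid X_k)\,\|\,\gamma_{m_k(X_k)}\big). \tag{2}$$

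The sampler is specified by a probability measure $q(X_0)$ and Borel controls $v_k:\mathbb R^d\to\mathbb R^r$, all of which may depend on $y$. It draws $X_0\sim q(X_0)$ and then runs equation 1, drawing each $\varepsilon_k$ from $\mathcal N(\sqrt{\Delta_k}\,v_k(X_k),I_r)$. Let $q$ be the resulting law of the inputs. The task is to compute $D_{\mathrm{KL}}(p\|q)$.

## 3 Absorbing the Last Step

Put $n=K-1$. From the state $X_n=x$, the model draws $\varepsilon_n$ and then $Y_K$. We can generate the same pair in the opposite order, by first drawing $Y_K$ from

$$\bar g(dy_K\mid x)=\int g_K\big(dy_K\mid F_n(x,e)\big)\,\gamma(de) \tag{3}$$

and then drawing $\varepsilon_n$ from $\pi_n(\cdot\mid x,Y_K)$.

This order has two advantages. The input $\varepsilon_n$ is drawn after the record is complete, so conditioning on the record leaves its kernel unchanged. Everything drawn before it forms a model with $n$ steps, in which $X_n$ is observed through the pair $(Y_n,Y_K)$. Because the observation kernels in Section 2 are arbitrary, this shorter model belongs to the same class, and induction applies.

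## 4 Theoretical Analysis

We first state the exact decomposition and then bound the term that the sampler cannot change.

### 4.1 Decomposition on a finite grid

**Theorem 1** (Forward KL decomposition; Anonymous, 2026, Theorem 1)**.** *There is a null set of records outside which $\mathbb E_p\|\varepsilon_k\|^2<\infty$ for all $k$, and every initial law $q(X_0)$ and all Borel controls $v_k$ satisfy*

$$D_{\mathrm{KL}}(p\|q)=D_{\mathrm{KL}}\big(p(X_0)\|q(X_0)\big)+\frac12\sum_{k=0}^{K-1}\Delta_k\,\mathbb E_p\|v_k(X_k)-u_k(X_k)\|^2+R(y) \tag{4}$$

*as an identity in $[0,\infty]$.*

The proof occupies Appendices B.1 and B.2. The null set is the same for all samplers, and no integrability is required of the controls. The choice $q(X_0)=p(X_0)$ and $v_k=u_k$ removes the first two terms, so $R(y)$ is the smallest attainable error.

### 4.2 Size of the residual

For this subsection only, suppose that the observations have positive densities. Let $\Psi_{k+1}(x')$ be the likelihood of $y_{>k}$ given $X_{k+1}=x'$. Bayes' formula gives

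$$\pi_k(de\mid x)\propto \exp\big(f_{k,x}(e)\big)\,\gamma(de),\qquad f_{k,x}(e)=\log\Psi_{k+1}\big(F_k(x,e)\big). \tag{5}$$

The curvature condition of Anonymous (2026) says that, for every $k$ and almost every value of $(X_k,Y_{>k})$,

$$f_{k,x}\in C^2(\mathbb R^r),\qquad \sup_e\|\nabla^2f_{k,x}(e)\|_{\mathrm{op}}\le M\Delta_k. \tag{6}$$

Define $\widetilde R(y)\ge0$ by exchanging the two arguments of each divergence in equation 2.

**Proposition 1.** *Under condition 6,*

$$\mathbb E_Y\big[R(Y)+\widetilde R(Y)\big]\le\frac{rM^2}{2}\sum_{k=0}^{K-1}\Delta_k^2\le\frac{rM^2T}{2}|\Delta|. \tag{7}$$

Dropping $\widetilde R$ recovers Proposition 1 of Anonymous (2026) with the same constant. That paper uses the Gaussian logarithmic Sobolev inequality (Gross, 1975) and imposes Sobolev conditions on the densities. The proof in Appendix B.3 uses integration by parts and Cauchy–Schwarz, and needs no regularity beyond condition 6.

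## 5 Discussion and Limitations

We have reduced the decomposition to one exchange of draws and one log-likelihood ratio. The posterior Markov property is a by-product of the induction. The proof of Theorem 1 uses only the measurability of $F_k$, so it covers any Markov simulator driven by independent standard Gaussian inputs.

The theorem is due to Anonymous (2026), and the individual tools used here are classical. Our contribution is the shorter route through them, together with the stronger residual bound. The continuous-time statements of the original paper, its Propositions 2 and 3, are separate results that we do not revisit.

## References

Anonymous. Brownian smoothing via the driving noise. Submission to ICLR 2027, 2026.

Fan Bao, Chongxuan Li, Jun Zhu, and Bo Zhang. Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. In *International Conference on Learning Representations*, 2022.

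A. D. Barbour. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84:297–322, 1990.

Olivier Cappé, Eric Moulines, and Tobias Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

Paul Dupuis and Richard S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

Tobias Fritz, Andreas Klingler, Drew McNeely, Areeb Shah-Mohammed, and Yuwen Wang. Hidden Markov models and the Bayes filter in categorical probability. arXiv:2401.14669, 2024.

Leonard Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083, 1975.

Michel Ledoux, Ivan Nourdin, and Giovanni Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25:256–306, 2015.

Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, 1986.

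H. E. Rauch, F. Tung, and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 3(8):1445–1450, 1965.

Simo Särkkä. *Bayesian Filtering and Smoothing*. Cambridge University Press, 2013.

Ross D. Shachter. Evaluating influence diagrams. *Operations Research*, 34(6):871–882, 1986.

Ross D. Shachter. Evidence absorption and propagation through evidence reversals. In *Conference on Uncertainty in Artificial Intelligence*, 1989.

Toby St. Clere Smithe. Bayesian updates compose optically. arXiv:2006.01631, 2020.

Liu-Quan Yao and Song-Hao Liu. Symmetric KL-divergence by Stein's method. arXiv:2401.11381, 2024.

## A Related Work

**Brownian Smoothing.** The closest argument is in Appendices C.2 and C.3 of Anonymous (2026). It is the only earlier proof of Theorem 1 in this generality that we know. We keep its observation that conditional second moments are finite by Tonelli's theorem. For the residual, we also keep its use of the identity $\mathbb E_\pi\nabla f=m$ and its final averaging of conditional variances.

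**Posterior factorization.** The textbook construction of the posterior transitions uses ratios of backward likelihoods (Cappé et al., 2005, Proposition 3.3.2), which presupposes observation densities. Exchanging two draws is the arc reversal operation on influence diagrams (Shachter, 1986; 1989). Categorical probability treats Bayesian inversion and smoothing without densities (St. Clere Smithe, 2020; Fritz et al., 2024). We apply one arc reversal and run the induction on the entropy identity itself.

**Entropy decompositions.** The chain rule for relative entropy is standard (Dupuis & Ellis, 1997), as is Gaussian projection by moment matching. Bao et al. (2022) use moment matching to optimize the Gaussian transitions of diffusion models, working with densities and differential entropies. Lemma 1 merges the usual density proofs of these two facts for a single step. Dominating two measures by their sum, another standard device, lets the same calculation cover singular laws.

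**Gaussian interpolation.** The rotation in Lemma 2 is familiar from the Maurey–Pisier argument (Pisier, 1986). After a change of time, it is the Ornstein–Uhlenbeck interpolation used in Stein's method (Barbour, 1990). That method has been applied to relative entropy (Ledoux et al., 2015) and to its symmetrization (Yao & Liu, 2024).

## B Proofs

### B.1 A one-step identity

For a measure $\mu$ and a kernel $\kappa$, write $\mu\otimes\kappa$ for $\mu(dz)\kappa_z(de)$. Besides the Radon–Nikodym and Fubini–Tonelli theorems, we use the existence of conditional laws on standard Borel spaces and the *uniqueness of kernels*: if $\mu\otimes\kappa=\mu\otimes\kappa'$ is a finite measure on a product of such spaces, then $\kappa_z=\kappa'_z$ for $\mu$-almost every $z$.

Suppose that probability measures $A$ and $B$ have densities $\alpha$ and $\beta$ with respect to a common measure. Their log-likelihood ratio $\ell=\log(\alpha/\beta)$ lies in $(-\infty,\infty]$ almost surely under $A$, and

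$$D_{\mathrm{KL}}(A\|B)=\mathbb E_A\ell,\qquad \mathbb E_A\ell^-\le\mathbb E_A[\beta/\alpha]\le1. \tag{8}$$

The equality is the definition of the divergence, including its value $+\infty$ when $A\not\ll B$. The bound on the negative part $\ell^-$ follows from $\max(\log t,0)\le t$.

**Lemma 1** (One step)**.** *Let $P$ and $Q$ be probability measures on a standard Borel space $S$. Let $\pi_z$ be a probability kernel from $S$ to $\mathbb R^r$ with finite first moment and mean $m(z)$, and let $a:S\to\mathbb R^r$ be measurable. Then, in $[0,\infty]$,*

$$D_{\mathrm{KL}}(P\otimes\pi\,\|\,Q\otimes\gamma_a)=D_{\mathrm{KL}}(P\|Q)+\mathbb E_P\Big[D_{\mathrm{KL}}(\pi_z\|\gamma_{m(z)})+\tfrac12\|a(z)-m(z)\|^2\Big].$$

*Proof.* Put $\mu=P+Q$ and $\lambda_z=\pi_z+\gamma$, and take the $[0,1]$-valued densities

$$\alpha=\frac{dP}{d\mu},\qquad w=\frac{d(\mu\otimes\pi)}{d(\mu\otimes\lambda)}.$$

By uniqueness of kernels, $\pi_z$ and $\gamma$ have $\lambda_z$-densities $w(z,\cdot)$ and $1-w(z,\cdot)$ for $\mu$-almost every $z$. Since $d\gamma_c/d\gamma=\exp(c^\top e-\|c\|^2/2)$, the log-likelihood ratio of $\pi_z$ to $\gamma_c$ is

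$$\ell_c(z,e)=\log\frac{w(z,e)}{1-w(z,e)}-c^\top e+\tfrac12\|c\|^2.$$

With respect to $\mu\otimes\lambda$, the measures $P\otimes\pi$ and $Q\otimes\gamma_a$ have densities $\alpha w$ and $(1-\alpha)(1-w)\exp(a^\top e-\|a\|^2/2)$. Their log-likelihood ratio is therefore $\log\frac{\alpha}{1-\alpha}+\ell_a$. By equation 8, the negative part of each summand has expectation at most one under $P\otimes\pi$. We may thus integrate term by term, and in $e$ first:

$$D_{\mathrm{KL}}(P\otimes\pi\,\|\,Q\otimes\gamma_a)=D_{\mathrm{KL}}(P\|Q)+\mathbb E_P\int\ell_{a(z)}(z,e)\,\pi_z(de).$$

For fixed $z$, completing the square gives

$$\ell_a=\ell_m+(m-a)^\top(e-m)+\tfrac12\|a-m\|^2.$$

Under $\pi_z$, the first term integrates to $D_{\mathrm{KL}}(\pi_z\|\gamma_m)$, and the second is integrable with mean zero. ∎

### B.2 Proof of Theorem 1

*Proof.* The second moments are finite for almost every record because $\mathbb E_Y\mathbb E_p\|\varepsilon_k\|^2=r$. We prove equation 4 by induction on $K$, for all observation kernels at once. For $K=0$, the only input is $X_0$ and the sums are empty. For $K\ge1$, put $n=K-1$ and $Z=(X_0,\varepsilon_{0:n-1})$. Write $x_n$ for the value of $X_n$ determined by $Z=z$.

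**Exchanging the last two draws.** Given $(Z,Y_{\le n})$, the model draws $(\varepsilon_n,Y_K)$ from the left side of

$$\gamma(de)\,g_K\big(dy_K\mid F_n(x_n,e)\big)=\bar g(dy_K\mid x_n)\,\pi_n(de\mid x_n,y_K).$$

This equality holds for almost every $x_n$ under the law of $X_n$. Indeed, by the definitions of $\bar g$ and $\pi_n$, both sides are the conditional law of $(\varepsilon_n,Y_K)$ given $X_n=x_n$. Hence $(Z,Y,\varepsilon_n)$ has law

$$\Pr(dz,dy_{\le n})\;\bar g(dy_K\mid x_n)\;\pi_n(de\mid x_n,y_K). \tag{9}$$

The first two factors form the law of $(Z,Y)$, which we write as $\Pr(dy)\,p'(dz\mid y)$. Uniqueness of kernels gives $p=p'\otimes\pi_n$ for almost every $y$. By construction, $q=q'\otimes\gamma_a$, where $q'$ is the sampler stopped after $n$ steps and $a(z)=\sqrt{\Delta_n}\,v_n(x_n)$. Lemma 1 now yields

$$D_{\mathrm{KL}}(p\|q)=D_{\mathrm{KL}}(p'\|q')+\frac{\Delta_n}{2}\,\mathbb E_p\|v_n(X_n)-u_n(X_n)\|^2+\mathbb E_pD_{\mathrm{KL}}\big(\pi_n(\cdot\mid X_n)\|\gamma_{m_n(X_n)}\big). \tag{10}$$

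**The shorter model.** The first two factors of equation 9 also describe a model with $n$ steps, whose last observation is $(Y_n,Y_K)$ with kernel $g_n(dy_n\mid x)\,\bar g(dy_K\mid x)$. Its record is $Y$, and its posterior is $p'$, the $Z$-marginal of $p$. For $k<n$, the variables $(X_k,\varepsilon_k,Y_{>k})$ are unchanged, and therefore so are $\pi_k$ and $u_k$.

The induction hypothesis expands $D_{\mathrm{KL}}(p'\|q')$ into the initial term of equation 4 and all its terms with $k<n$. Equation 10 supplies those with $k=n$. None of the discarded null sets of records involves the sampler. ∎

### B.3 Proof of Proposition 1

This part is independent of the proof of Theorem 1.

**Lemma 2** (Symmetrized Gaussian comparison)**.** *Let $\pi=\exp(f)\,\gamma$ be a probability measure with finite second moment and mean $m$. If $f\in C^2(\mathbb R^r)$ and $\|\nabla^2f\|_{\mathrm{op}}\le L$ everywhere, then*

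$$D_{\mathrm{KL}}(\pi\|\gamma_m)+D_{\mathrm{KL}}(\gamma_m\|\pi)\le\frac{L^2}{2}\int\|e-m\|^2\,\pi(de). \tag{11}$$

*Proof.* Translating $\pi$ by $-m$ replaces $f(e)$ by $f(e+m)-m^\top e-\|m\|^2/2$ and preserves the Hessian bound. We may therefore assume $m=0$. Take independent $U\sim\pi$ and $V\sim\gamma$. Since $f$ grows at most quadratically, the left side of equation 11 is the finite number $\mathbb Ef(U)-\mathbb Ef(V)$.

**Integration by parts.** Every $C^1$ vector field $\psi$ with bounded derivative satisfies

$$\mathbb E\big[(U-\nabla f(U))^\top\psi(U)\big]=\mathbb E\operatorname{div}\psi(U),\qquad \mathbb E\big[V^\top\psi(V)\big]=\mathbb E\operatorname{div}\psi(V). \tag{12}$$

To see this, let $\rho$ be the Lebesgue density of $U$ or $V$. Both $\rho\psi$ and $\operatorname{div}(\rho\psi)$ are integrable, because $\psi$ and $\nabla f$ grow at most linearly. Testing against smooth cutoffs $\chi(e/j)$ and letting $j\to\infty$ gives $\int\operatorname{div}(\rho\psi)=0$, which is equation 12. Constant fields show that $\mathbb E\nabla f(U)=\mathbb EU=0$.

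**Rotation.** For $0\le\theta\le\pi/2$, put $W_\theta=U\cos\theta+V\sin\theta$ and $\tau_\theta=\mathbb E\operatorname{tr}\nabla^2f(W_\theta)$. Applying equation 12 in each variable with the other fixed gives

$$\mathbb E\big[U^\top\nabla f(W_\theta)\big]=\mathbb E\big[\nabla f(U)^\top\nabla f(W_\theta)\big]+\tau_\theta\cos\theta,\qquad \mathbb E\big[V^\top\nabla f(W_\theta)\big]=\tau_\theta\sin\theta.$$

The $\theta$-derivative of $f(W_\theta)$ is dominated by a multiple of $1+\|U\|^2+\|V\|^2$, so we may differentiate under the expectation. The terms containing $\tau_\theta$ cancel:

$$-\frac{d}{d\theta}\mathbb Ef(W_\theta)=\mathbb E\big[(U\sin\theta-V\cos\theta)^\top\nabla f(W_\theta)\big]=\sin\theta\;\mathbb E\big[\nabla f(U)^\top\nabla f(W_\theta)\big]. \tag{13}$$

Since $\nabla f(U)$ is centered and independent of $V$, we may replace $\nabla f(W_\theta)$ in the last expectation by $\nabla f(W_\theta)-\nabla f(V\sin\theta)$. This difference has norm at most $L\cos\theta\,\|U\|$. Centering also gives

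$$\mathbb E\|\nabla f(U)\|^2\le\mathbb E\|\nabla f(U)-\nabla f(0)\|^2\le L^2\,\mathbb E\|U\|^2.$$

By Cauchy–Schwarz, equation 13 is at most $L^2\sin\theta\cos\theta\;\mathbb E\|U\|^2$. Integrating over $\theta$ proves equation 11. ∎

The constant in Lemma 2 is sharp. For $\pi=\mathcal N(0,sI_r)$ and $L=|1-1/s|$, both sides equal $r(s-1)^2/(2s)$.

*Proof of Proposition 1.* By equations 5 and 6, Lemma 2 applies almost surely to $\pi_k(\cdot\mid X_k,Y_{>k})$ with $L=M\Delta_k$. After averaging, step $k$ contributes to $\mathbb E_Y[R+\widetilde R]$ at most

$$\frac{M^2\Delta_k^2}{2}\,\mathbb E\big\|\varepsilon_k-\mathbb E[\varepsilon_k\mid X_k,Y_{>k}]\big\|^2\le\frac{M^2\Delta_k^2}{2}\,\mathbb E\|\varepsilon_k\|^2=\frac{rM^2\Delta_k^2}{2}.$$

Summing over $k$ and using $\sum_k\Delta_k^2\le T|\Delta|$ gives equation 7. ∎
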